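\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\Rn}{{\mathbb R^n}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\ee}{{\mathsf e}}

\begin{document}

\title{Schr\"odinger's bridges without feasibility:\\ Singular spatio-temporal marginals and control energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eldesoukey, Movilla Miangolarra and Georgiou studied the {\em Schr\"odinger's bridge problem} for a killed, uniformly elliptic diffusion with bounded regular coefficients, prescribing the initial law and the joint law $Q$ of the time and place of killing. They assumed feasibility, which forces $Q$ to have a density. We remove this assumption. For arbitrary measures as data, their Schr\"odinger system is solvable exactly when the killed mass $m$ is less than one, and the solution is then unique. The bridge is a Markov diffusion under {\em state feedback}, killed by an explicit clock. Its relative entropy may be infinite, yet it remains nearly optimal as a controller. Its mean control energy exceeds the infimum over {\em all controls and all stopping rules} by at most $m$ plus the time integral of the spatial oscillation of the prior killing rate, and the term $m$ cannot be lowered. Under a logarithmic moment condition, this energy is finite if and only if a partial transport cost is finite and $\log(1+U)$ is $Q$-integrable, where $U$ is a heat potential of $Q$. A parallel criterion decides feasibility. For a Brownian prior and data that meet the moment and finite-energy conditions, the noiseless limit is the partial transport problem.
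\end{abstract}

\section{Introduction}

Schr\"odinger asked in 1931 how a cloud of diffusing particles most probably travels between two observed distributions \cite{Sch31}. The answer minimizes relative entropy and is described by a pair of coupled equations, whose solvability was established by Fortet, Beurling and Jamison \cite{Fortet,Beurling,Jamison}. Since the entropy equals the energy of the added drift, the answer is also an optimal controller \cite{Follmer85,DaiPra}. See \cite{Leonard} for a survey.

Bridges for particles that may vanish were studied in \cite{CGP} and, on graphs, in \cite{EG}. Eldesoukey, Movilla Miangolarra and Georgiou \cite{EMG} prescribed the joint law $Q$ of the time and place at which diffusing particles are killed. Assuming feasibility, their Theorem~1 states that a new Schr\"odinger system is uniquely solvable, that the bridge is a diffusion with a feedback drift and a rescaled killing rate, and that its marginals factorize. Zlotchevski and Chen \cite{ZC} recover this result, add a constraint on the survivors, and treat coarser observations. They assume finite entropy and a bounded terminal potential. Acciaio and \c{C}etin \cite{AC} treat killing at a boundary for targets of finite entropy, and reach a singular coupling from the Kyle model as a limit. Exponential convergence of the Fortet--Sinkhorn algorithm with regime switching is proved in \cite{EKRW} for compactly supported densities.

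Feasibility excludes natural specifications. If mass is to be deposited on a wall, collected at a few sites, or removed at a given instant, then $Q$ is singular. Every admissible law has infinite entropy, and no killing rate produces $Q$. There is also a control question that \cite{EMG} leaves open even for smooth data. With killing, the entropy charges for changes of the killing rate as well as for the drift, so it is not clear that the bridge uses the drift economically.

The present work addresses both points. Theorem~\ref{thm:1} extends the three conclusions of \cite[Theorem~1]{EMG} to all measures with killed mass $m<1$, and shows that this restriction is necessary. Theorem~\ref{thm:2} shows that the bridge needs the least control energy up to an additive constant, even against competitors that may stop particles in any way at no cost. The constant does not depend on the dimension or on the noise. For a spatially constant prior killing rate it equals $m$, and this is sharp. Theorem~\ref{thm:3} identifies the paths on which the energy is infinite. Under a logarithmic moment condition, it also characterizes the data of finite mean energy and the feasible data. A corollary gives, for Brownian priors and such finite-energy data, the noiseless limit proposed as a future direction in \cite{EMG}.

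Several ingredients are classical. Solvability reduces to Jamison's theorem. The bridge is an $h$-process in the sense of Doob \cite{Doob}, and its clock is a multiplicative decomposition as in \cite{IW,Follmer72}, which we express through the feedback. Steering with a free stopping time toward a spatial target is studied by duality in \cite{DGKP}. We also use second moment estimates from capacity theory \cite{BPP} and the block approximation of \cite{CDPS}. To our knowledge, Theorems~\ref{thm:2} and~\ref{thm:3} are new even when $Q$ has a density.

Section~\ref{sec:problem} states the entropy and energy problems, and Section~\ref{sec:solution} constructs the bridge. Section~\ref{sec:energy} compares its energy with the minimum. Section~\ref{sec:criteria} gives the criteria, and Section~\ref{sec:examples} contains examples.

\section{Problem Description and Formalism}\label{sec:problem}

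As in \cite{EMG}, living particles obey
\begin{equation}\label{eq:prior}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW^0_t,\qquad t\in[0,1],
\end{equation}
in $\Rn$ and are killed at a rate $V(t,x)>0$. The coefficients $b,\sigma$ are uniformly Lipschitz, $a=\sigma\sigma'$ is uniformly positive definite, and $a,b,V$ are bounded and $\mathcal C^{1,2}$. We take the latter to include boundedness of the derivatives. A solution of \eqref{eq:prior} without killing, on any filtered space, is called {\em uncontrolled}, and $\E^0$ is its expectation. We write $\cL$ for its generator and
\[
\cZ=(0,1)\times\Rn,\qquad \bar V=\sup V,\qquad \cV_t=\int_0^tV(s,X_s)\,ds,\qquad g(t,x)=(2\pi t)^{-n/2}e^{-|x|^2/2t}.
\]
Constants $C$ depend only on $n$ and the coefficients.

Let $p$ and $r$ be the transition densities without and with killing. For $t<s$ they are continuous, and they solve their backward equations in $(t,x)$, with Gaussian bounds on the derivatives involved. In particular, for some $\kappa\in(0,1]$,
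\begin{equation}\label{eq:gauss}
\begin{gathered}
C^{-1}g(\kappa(s-t),z-x)\le r(t,x,s,z)\le p(t,x,s,z)\le Cg((s-t)/\kappa,z-x),\\
|\nabla_xr(t,x,s,z)|\le C(s-t)^{-1/2}g((s-t)/\kappa,z-x);
\end{gathered}
\end{equation}
see \cite{Friedman,Aronson}. The survival probability and the potential of a measure $\lambda$ on $\cZ$ are
\[
S(t,x)=\int r(t,x,1,y)\,dy,\qquad G\lambda(t,x)=\int_{s>t}r(t,x,s,z)\,\lambda(ds\,dz),
\]
with $S(1,\cdot)=1$. Note that $e^{-(1-t)\bar V}\le S(t,\cdot)\le1$.

A sample path consists of a killing time $T\in(0,1)\cup\{\infty\}$ and a continuous trajectory $X$ frozen after $T$. Its {\em fate} is $\xi=(T,X_T)\in\cZ$ if $T<1$, and an isolated point $\xi=\partial$ otherwise. The events $\Gamma\cap\{T>t\}$, with $t\in[0,1]$ and $\Gamma$ depending on $(X_s)_{s\le t}$, form a generating $\pi$-system. The prior law is $\bR$, with initial law $R_0$.

The data are any probability measure $\rho_0$ on $\Rn$ and any measure $Q$ on $\cZ$ of mass $m\le1$. The constraints are
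\begin{equation}\label{eq:constraints}
X_0\sim\rho_0,\qquad \xi\sim Q+(1-m)\delta_\partial .
\end{equation}
For $Q=Q_t(z)\,dt\,dz$ these are the constraints of \cite[Problem~2]{EMG}.

\begin{problem}\label{prob:1}
Minimize the relative entropy $\D(\bP\,\|\,\bR)$ over the laws $\bP$ that satisfy \eqref{eq:constraints}.
\end{problem}

We call Problem~\ref{prob:1} {\em feasible} if its value is finite.

A {\em strategy} consists of a filtered probability space with a Wiener process $W$, a progressively measurable control $\beta$, a stopping time $T$, and a continuous adapted process $X$ on $[0,T\wedge1]$ such that
\[
\int_0^t|\beta_s|^2ds<\infty,\qquad dX_t=(b+\sigma\beta_t)\,dt+\sigma\,dW_t\qquad(t<T,\ t\le1).
\]
Both $\beta$ and $T$ may use the whole past and additional randomness.

\begin{problem}\label{prob:2}
Determine the infimum $\cE_{\min}\in[0,\infty]$ of the mean energy $\cE=\frac12\E\int_0^{T\wedge1}|\beta_t|^2dt$ over the strategies that satisfy \eqref{eq:constraints}.
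\end{problem}

\section{Establishing the Solution}\label{sec:solution}

We first write the Schr\"odinger system for measures. The unknowns are $\sigma$-finite measures $\nu$ on $\Rn$ and $\lambda$ on $\cZ$, and the equations are
\begin{equation}\label{eq:system}
\varphi=S+G\lambda,\qquad \hat\varphi(t,y)=\int r(0,x,t,y)\,\nu(dx),\qquad \varphi(0,\cdot)\,\nu=\rho_0,\qquad \hat\varphi\,\lambda=Q .
\end{equation}
With $\nu=\hat\varphi(0,x)\,dx$ and $\lambda=\Lambda V\,dt\,dz$, this is the integral form of the system in \cite{EMG}. Put $K(x,(s,z))=r(0,x,s,z)$ and $K(x,\partial)=S(0,x)$. Then \eqref{eq:system} says exactly that
\begin{equation}\label{eq:pi}
\pi^\star=K\cdot\big(\nu\otimes(\lambda+\delta_\partial)\big)
\end{equation}
has the marginals \eqref{eq:constraints}.

Next we attach paths to this coupling. Let $\bR_x^{(s,z)}$ be the pinned law with $T=s$ whose density up to any time $t<s$, relative to the uncontrolled law from $x$, is $e^{-\cV_t}r(t,X_t,s,z)/r(0,x,s,z)$. Under it, \eqref{eq:gauss} gives $\E|X_{t'}-X_t|^4=O((t'-t)^2)$ and $\E|X_t-z|^2=O(s-t)$ for $s/2\le t<t'<s$. So the paths extend continuously with $X_s=z$. Let $\bR_x^\partial$ be the prior from $x$ conditioned to survive. The {\em bridge} is
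\[
\bP^\star=\int\bR_x^\xi\,\pi^\star(dx\,d\xi).
\]
It satisfies \eqref{eq:constraints}. By Tonelli's theorem, with $X_0\sim\rho_0$ under $\E^0$,
\begin{equation}\label{eq:h}
\bP^\star(\Gamma,\,T>t)=\E^0[\mathbf 1_\Gamma Y_t],\qquad Y_t=e^{-\cV_t}\frac{\varphi(t,X_t)}{\varphi(0,X_0)} .
\end{equation}

We will realize $\bP^\star$ by the closed loop
\begin{equation}\label{eq:loop}
dX_t=(b+\sigma u)(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad u=\sigma'\nabla\log\varphi,\qquad X_0\sim\rho_0 .
\end{equation}
Let $\tau_k$ be the first time at which $\int_0^t|u(s,X_s)|^2ds$ equals $k$, or $1$ if there is none. A {\em solution} is a weak solution defined on $\bigcup_k[0,\tau_k]$, with $\int_0^{\tau_k}|u|^2ds\le k$. If this union is not $[0,1]$, the solution {\em explodes} at its right end. Before explosion, define the clock
\begin{equation}\label{eq:clock}
A_t=\log\frac{\varphi(0,X_0)}{\varphi(t,X_t)}+\cV_t+\int_0^tu\cdot dW+\frac12\int_0^t|u|^2ds,
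\end{equation}
and set $A_t=\infty$ from explosion on. With an independent unit exponential variable $\ee$, let
\begin{equation}\label{eq:T}
T=\inf\{t\le1:A_t\ge\ee\},\qquad\inf\emptyset=\infty .
\end{equation}

\begin{theorem}\label{thm:1}
Let $\rho_0$ and $Q$ be arbitrary data.
\begin{itemize}
\item[i)] The system \eqref{eq:system} has a solution if and only if $m<1$, and the solution is unique.
\end{itemize}
If $m<1$, then also:
\begin{itemize}
\item[ii)] $\varphi$ has a locally integrable weak gradient in $x$ on $\cZ$, and \eqref{eq:loop} has a solution, unique in law. The clock $A$ is nondecreasing. The solution killed at time \eqref{eq:T}, and frozen at its left limit, is a Markov process with law $\bP^\star$. If $Q$ is absolutely continuous, then $\lambda=\Lambda V\,dt\,dz$ for a function $\Lambda$, killing precedes explosion, and it occurs at the rate $\Lambda V/\varphi$.
\item[iii)] The living particles have the density $P_t=\varphi(t,\cdot)\hat\varphi(t,\cdot)$ for $t>0$, and in distributions on $\cZ$
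\[
\partial_tP=-\nabla\cdot((b+\sigma u)P)+\frac12\sum_{i,j}\frac{\partial^2(a_{ij}P)}{\partial x_i\partial x_j}-Q .
\]
\item[iv)] If Problem~\ref{prob:1} is feasible, $\bP^\star$ is its unique minimizer.
\end{itemize}
\end{theorem}

Statement i) also adjusts \cite[Theorem~1]{EMG} in two respects. The condition $\varphi(1,\cdot)=1$ leaves no scaling freedom. Moreover, feasibility alone does not give solvability: the prior conditioned on $T<1$ has finite entropy and $m=1$.

\begin{proof}[Proof of i)]
For a solution, the mass of \eqref{eq:pi} at $\partial$ is $1-m=\int S(0,x)\,\nu(dx)>0$.

For the converse we use \cite[Theorem~3.2]{Jamison}: given two probability measures on a $\sigma$-compact metric space and a continuous, strictly positive kernel on its square, there is exactly one $\sigma$-finite product measure whose product with the kernel has these marginals. Apply this on the disjoint union of $\Rn$ and $\cZ\cup\{\partial\}$, extending $K$ by $1$. If $m<1$, the second factor has finite positive mass at $\partial$. Normalizing that mass to one determines both factors.
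\end{proof}

From now on $m<1$. By \eqref{eq:system}, $\nu\le e^{\bar V}\rho_0$ and $\varphi(0,\cdot)<\infty$ $\rho_0$-a.e. Hence $\hat\varphi$ is continuous and positive on $\cZ$, and $\lambda=Q/\hat\varphi$ is locally finite and equivalent to $Q$. The function $\varphi$ may be discontinuous and may take the value $\infty$, so It\^o's formula does not apply to it. The next lemma takes its place.

\begin{lemma}\label{lem:clock}
We have $\varphi,\nabla\varphi\in L^1_{\rm loc}(\cZ)$. Let $X$ be uncontrolled with $\varphi(0,X_0)<\infty$. Then $Y$ is a right-continuous supermartingale, $\int_0^1|u(t,X_t)|^2dt<\infty$ a.s., and
\[
Y=Le^{-A},\qquad L_t=\exp\Big(\int_0^tu\cdot dW^0-\frac12\int_0^t|u|^2ds\Big),
\]
with $A$ nondecreasing. If $\lambda=\Lambda V\,dt\,dz$, then $A_t=\int_0^t(\Lambda V/\varphi)(s,X_s)\,ds$, and $Y+\int_0^\cdot Y\,dA$ is a martingale.
\end{lemma}

\begin{proof}
Since $\int r(0,x,t,y)\varphi(t,y)\,dy\le\varphi(0,x)$, the function $\varphi$ is locally integrable. Split $\lambda$ into its restriction to a small open cylinder and the rest. The first part is finite, so its potential has an integrable gradient by \eqref{eq:gauss}. Inside the cylinder, the potential of the rest is an a.e.\ finite increasing limit of classical solutions of the backward equation. By Harnack's inequality and interior estimates, its gradient is locally bounded there. Thus $\nabla\varphi\in L^1_{\rm loc}$ and $\nabla\log\varphi=\nabla\varphi/\varphi$.

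By conditioning, we may assume $\varphi(0,X_0)\le M$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\lambda_j$ be the restrictions of $\lambda$ to compact sets increasing to $\cZ$, and put
\[
\varphi_j(t,x)=S(t,x)+\int\chi(j(s-t))\,r(t,x,s,z)\,\lambda_j(ds\,dz).
\]
These functions are bounded and continuous, are $\mathcal C^{1,2}$ for $t<1$, increase everywhere to $\varphi$, and satisfy $(\partial_t+\cL-V)\varphi_j\le0$. So $e^{-\cV_t}\varphi_j(t,X_t)$ are continuous supermartingales. An increasing limit of right-continuous supermartingales is a.s.\ right-continuous \cite[VI.18]{DM}, which gives the claim on $Y$.

Define $Y^j$ and $u_j$ from $\varphi_j$ as $Y$ and $u$ are defined from $\varphi$. It\^o's formula gives, for $t<t'$,
\begin{equation}\label{eq:ineq}
\log\frac{Y^j_t}{Y^j_{t'}}+\int_t^{t'}u_j\cdot dW^0-\frac12\int_t^{t'}|u_j|^2ds\ge0 .
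\end{equation}
As $Y^j\ge e^{-\bar V}/M$, localization yields $\frac12\E^0\int_0^1|u_j|^2dt\le\bar V+\log M$. Thus $(u_j)$ is bounded in $L^2(\cZ)$ weighted by the density of $X_t$, which is positive and continuous. Since $\log\varphi_j\to\log\varphi$ in $L^1_{\rm loc}$, it converges weakly in this space to $u$. In particular, $u$ has finite energy along $X$.

By Mazur's lemma, convex combinations of $(u_i)_{i\ge j}$ converge to $u$ in norm. Take the same combinations of \eqref{eq:ineq}, use the convexity of $|\cdot|^2$, and pass to the limit in probability. For $A=\log(L/Y)$ this gives $A_{t'}\ge A_t$ a.s. By right-continuity, $A$ is nondecreasing.

Finally, let $\lambda=\Lambda V\,dt\,dz$ and $\tilde A_t=\int_0^t\Lambda V/\varphi\,ds$. By the definition of $\varphi$ and the Markov property, $Y+\int_0^\cdot Y\,d\tilde A$ is a martingale in the filtration of $(X_0,W^0)$, hence continuous. As $Y$ is bounded below, $\tilde A_1<\infty$. It follows that $Ye^{\tilde A}=Le^{\tilde A-A}$ is a continuous local martingale. Then $\int L\,d(e^{\tilde A-A})$ is a continuous local martingale of finite variation, and so $A=\tilde A$.
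\end{proof}

We also need a standard truncation argument from optimal transport; see, e.g., \cite{ST}.

\begin{lemma}\label{lem:trunc}
Let $\bP,\bP'$ satisfy \eqref{eq:constraints}, and let $H=f(X_0)+h(\xi)$ with both terms a.s.\ finite. If $\E_{\bP}H^+<\infty$ and $\E_{\bP'}H^-<\infty$, then $\E_{\bP}H=\E_{\bP'}H$, and this number is finite.
\end{lemma}

\begin{proof}
Clip $f$ and $h$ to $[-k,k]$ and call the sum $H_k$. Its two expectations agree. Also $H_k^\pm\le H^\pm$ and $H_k\to H$. So the common expectation tends both to $\E_{\bP}H<\infty$ and to $\E_{\bP'}H>-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}, ii)--iv)]
Weight the uncontrolled law by $L_{\tau_k}$. By the theorems of Novikov and Girsanov, $W=W^0-\int_0^{\cdot\wedge\tau_k}u\,ds$ becomes a Wiener process, and $X$ solves \eqref{eq:loop} up to $\tau_k$. The laws of $(X,W)$ stopped at $\tau_k$ are consistent in $k$. Kolmogorov's extension theorem gives a solution, with $W$ continued independently after explosion. The reverse change of measure and uniqueness for \eqref{eq:prior} show that every solution has these stopped laws.

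In terms of $W$, the process $\log(L/Y)$ is \eqref{eq:clock}. So the clock is nondecreasing and right-continuous, and $\{T>t\}=\{A_t<\ee\}$. Write $\E^\star$ for the closed-loop expectation. In the uncontrolled dynamics $\tau_k=1$ for large $k$, and therefore
\[
\E^\star[\mathbf 1_\Gamma;T>t]=\lim_k\E^\star[\mathbf 1_\Gamma e^{-A_t};t\le\tau_k]=\lim_k\E^0[\mathbf 1_\Gamma L_te^{-A_t};t\le\tau_k]=\E^0[\mathbf 1_\Gamma Y_t].
\]
By \eqref{eq:h}, $(T,(X_t)_{t<T})$ has the same law as under $\bP^\star$. In particular, the left limit at $T$ exists and the frozen path has law $\bP^\star$. Formula \eqref{eq:h} also gives $P_t=\varphi\hat\varphi$ and the Markov property, with the transition density $r(t,x,s,y)\varphi(s,y)/\varphi(t,x)$ among living states.

Suppose that $Q$ is absolutely continuous. Define $T$ by \eqref{eq:T} in the uncontrolled dynamics too, and let $N=L_{T\wedge1}$. Integrating out $\ee$ and using Lemma~\ref{lem:clock},
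\begin{equation}\label{eq:N}
\E^0N=\E^0\Big[\int_0^1Y_t\,dA_t+Y_1\Big]=1 .
\end{equation}
The closed-loop probability of $\{T\wedge1\le\tau_k\}$ is $\E^0[N;T\wedge1\le\tau_k]$, which tends to one. So killing precedes explosion, and $N$ is the density of the closed loop up to $T\wedge1$. The rate is given by Lemma~\ref{lem:clock}. This proves ii).

For iii), let $f\in\mathcal C_c^\infty(\cZ)$. Apply It\^o's formula up to $T\wedge\tau_k$, take expectations, and let $k\to\infty$. Dominated convergence applies because $\sigma uP=\hat\varphi\,a\nabla\varphi$ is locally integrable. We obtain the weak form of the equation,
\[
\int f\,dQ=\int_\cZ(\partial_tf+\cL f+\sigma u\cdot\nabla f)\,P\,dt\,dx .
\]

In iv), feasibility gives $\rho_0\ll R_0$ and an absolutely continuous $Q$. The prior is the mixture of the laws $\bR_x^\xi$ with weight $K\cdot(R_0\otimes(V\,dt\,dz+\delta_\partial))$. Hence
\[
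H=\log\frac{d\bP^\star}{d\bR}=\log\frac{d\nu}{dR_0}(X_0)+\log\Lambda(\xi),\qquad\Lambda(\partial)=1 .
\]
We have $\E_{\bP^\star}H^-\le1$. If $\bP$ satisfies \eqref{eq:constraints} and has finite entropy, the entropy inequality gives $\E_{\bP}H^+\le\D(\bP\|\bR)+\log2$. Lemma~\ref{lem:trunc} now yields $\D(\bP\|\bR)=\D(\bP\|\bP^\star)+\D(\bP^\star\|\bR)$.
\end{proof}

\section{The Control Energy}\label{sec:energy}

The closed loop is a strategy, with mean energy
\[
\cE^\star=\frac12\int_\cZ|u|^2\varphi\hat\varphi\,dt\,dx .
\]
To compare it with $\cE_{\min}$ we use two lemmas. The first shows in particular that the flow for singular data is the limit of the flows for any smoothing of the data. Its compactness step goes back to \cite{Beurling}; see \cite{GNB} for the stability of couplings.

\begin{lemma}\label{lem:lsc}
Fix $\rho_0$, and let $Q_j\to Q$ weakly on $\cZ$, with masses $m_j<1$ and $m<1$. Then $\varphi_j\hat\varphi_j\to\varphi\hat\varphi$ in $L^1(\cZ)$ and $\cE^\star\le\liminf_j\cE^\star_j$, where the index $j$ refers to the data $(\rho_0,Q_j)$.
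\end{lemma}

\begin{proof}
Since $\nu_j\le e^{\bar V}\rho_0$, every subsequence has a further subsequence with $\nu_j\to\nu'$ weakly. Here $\int S(0,\cdot)\,d\nu'=1-m>0$. So $\hat\varphi_j$ converges locally uniformly to a positive function, and $\lambda_j=Q_j/\hat\varphi_j$ converges vaguely to some $\lambda'$. The couplings \eqref{eq:pi} then converge vaguely, and weakly because their marginals are tight. Thus $(\nu',\lambda')$ solves \eqref{eq:system} and equals $(\nu,\lambda)$.

The kernel of $G$ is lower semicontinuous, so $\liminf_j\varphi_j\ge\varphi$. Also
\[
\int_\cZ\varphi_j\hat\varphi_j=\int s\,dQ_j+1-m_j\longrightarrow\int s\,dQ+1-m=\int_\cZ\varphi\hat\varphi .
\]
These two facts give convergence in $L^1$, as in Scheff\'e's lemma. Hence $\varphi_j\to\varphi$ in $L^1_{\rm loc}$. Finally,
\[
\cE^\star=\sup_{w\in\mathcal C_c^\infty(\cZ;\Rn)}\int_\cZ\Big(-\nabla\cdot w-\frac{w'a^{-1}w}{2\hat\varphi}\Big)\varphi\,dt\,dx,
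\]
and each integral on the right passes to the limit.
\end{proof}

\begin{lemma}\label{lem:gir}
Let $F_t\in[0,\infty]$ be a Borel function of $t$ and of the path up to time $t$. Suppose that $\E^0F_\tau\le C_0$ for every uncontrolled process with initial law $\rho_0$ and every stopping time $\tau\le1$. Then, for every strategy with $X_0\sim\rho_0$, $F_{T\wedge1}$ is a.s.\ finite on $\{\int_0^{T\wedge1}|\beta|^2dt<\infty\}$. If $\cE<\infty$, then $(\log F_{T\wedge1})^+$ is integrable and
\[
\E\log F_{T\wedge1}\le\cE+\log C_0 .
\]
\end{lemma}

\begin{proof}
Let $Z_t=\exp(-\int_0^t\beta\cdot dW-\frac12\int_0^t|\beta|^2ds)$. Let $\tau$ be the minimum of $T\wedge1$ and the time at which $\int|\beta|^2$ reaches $k$, and continue the process without control after $\tau$. Under the weight $Z_\tau$ it is uncontrolled, so $\E[Z_\tau F_\tau]\le C_0$. Letting $k\to\infty$,
\[
\E\Big[Z_{T\wedge1}F_{T\wedge1};\ \int_0^{T\wedge1}|\beta|^2dt<\infty\Big]\le C_0 .
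\]
This gives the first claim. If $\cE<\infty$, then $\log Z_{T\wedge1}$ is integrable with mean $-\cE$, and Jensen's inequality gives the rest.
\end{proof}

\begin{theorem}\label{thm:2}
For arbitrary data with $m<1$,
\[
\cE_{\min}\le\cE^\star\le\cE_{\min}+m+\omega_V,\qquad \omega_V=\int_0^1\Big(\sup_xV(t,x)-\inf_xV(t,x)\Big)dt .
\]
For each $m\in(0,1)$, the difference $\cE^\star-\cE_{\min}$ can be arbitrarily close to $m$ for a one-dimensional Brownian prior with constant $V$.
\end{theorem}

\begin{proof}
The lower bound is clear. For the upper bound, fix a strategy that satisfies \eqref{eq:constraints} and has $\cE<\infty$.

Suppose first that $Q$ is absolutely continuous. By \eqref{eq:N}, $L_{\cdot\wedge T}$ is a martingale closed by $N$. Conditional Jensen gives
\[
\frac12\E^\star\int_0^{T\wedge\tau_k}|u|^2dt=\E^0[L_{T\wedge\tau_k}\log L_{T\wedge\tau_k}]\le\E^0[N\log N]=\E^\star[\log Y_{T\wedge1}+A_{T\wedge1}].
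\]
The clock is continuous up to $T\wedge1$, so $A_{T\wedge1}=\ee\wedge A_1$. By the independence of $\ee$,
\begin{equation}\label{eq:m}
\E^\star[\ee\wedge A_1]=\E^\star[1-e^{-A_1}]=m .
\end{equation}
Also $\E^\star(\log N)^-\le1$. Therefore $(\log Y_{T\wedge1})^-$ is $\bP^\star$-integrable and
\begin{equation}\label{eq:upper}
\cE^\star\le\E^\star\log Y_{T\wedge1}+m .
\end{equation}
For the competitor, Lemma~\ref{lem:gir} applied to the supermartingale $Y$ gives $\E\log Y_{T\wedge1}\le\cE$, with an integrable positive part. Now
\[
\log Y_{T\wedge1}+\cV_{T\wedge1}=\log\varphi(T\wedge1,X_{T\wedge1})-\log\varphi(0,X_0)
\]
is a function of $\xi$ plus a function of $X_0$, because $\varphi(1,\cdot)=1$. By Lemma~\ref{lem:trunc}, it has the same mean under both strategies. The means of $\cV_{T\wedge1}$ differ by at most $\omega_V$, because $T$ has the same law under both. Hence $\cE^\star\le\cE+m+\omega_V$.

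For general $Q$, switch the competitor's control off at $T$. On $\{T<1\}$, postpone the killing to $T+(1-T)\upsilon/j$, where $\upsilon$ is independent and uniform on $(0,1)$. This strategy has the same energy. Its killed marginal $Q_j$ is absolutely continuous, has mass $m$, and converges weakly to $Q$. So $\cE_j^\star\le\cE+m+\omega_V$, and Lemma~\ref{lem:lsc} completes the bound.

Sharpness is proved in Section~\ref{sec:examples}.
\end{proof}

\section{Finite Energy and Feasibility}\label{sec:criteria}

We now decide from the data when the energy is finite. Two quantities enter. The first is the partial transport cost
\[
\cT=\inf_\pi\int c\,d\pi,\qquad c(x,s,z)=\frac{|z-x|^2}{2s},
\]
over measures $\pi$ on $\Rn\times\cZ$ with first marginal at most $\rho_0$ and second marginal $Q$. The second is the lower semicontinuous heat potential
\[
U(t,x)=\sup_{h>0}\int g(|s-t|+h,z-x)\,Q(ds\,dz).
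\]
The supremum over $h$ lets $U$ detect mass on the time slice $s=t$. Neither quantity involves the prior.

For a finite measure $\mu$ on $\cZ$ and $\theta>0$, Fourier inversion and monotone convergence give
\begin{align*}
I_\theta(\mu)&:=\sup_{h>0}\iint e^{-|s-t|}g(\theta|s-t|+h,z-x)\,\mu(dt\,dx)\,\mu(ds\,dz)\\
&=\frac{2}{(2\pi)^{n+1}}\int\frac{1+\theta|y|^2/2}{\omega^2+(1+\theta|y|^2/2)^2}\,|\widehat\mu(\omega,y)|^2\,d\omega\,dy .
\end{align*}
So $I_\theta$ and $I:=I_1$ agree up to the factor $\max(\theta,1/\theta)$, and mollification does not increase them. By \eqref{eq:gauss} and Fatou's lemma, there is a constant $C_G$ such that
\begin{equation}\label{eq:CG}
\int G\mu\,d\mu\le C_G\,I(\mu).
\end{equation}

The next lemma says that uncontrolled particles rarely stop where $U$ is large.

\begin{lemma}\label{lem:hit}
For every uncontrolled process, stopping time $\tau\le1$ and $M>0$,
\[
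\E^0\big[\tau^{n/2};\ 0<\tau<1,\ U(\tau,X_\tau)>M\big]\le C/M .
\]
\end{lemma}

\begin{proof}
Let $\mu(\cdot)=\E^0[\tau^{n/2};(\tau,X_\tau)\in\cdot\,]$ on $\cZ$. The density of $X_t$ is at most $Ct^{-n/2}$. Hence the strong Markov property and \eqref{eq:gauss} give
\[
\int_{s<t}g(\kappa(t-s),x-z)\,\mu(ds\,dz)\le C
\]
for $t\le1$ and a.e.\ $x$. The bound extends to every $x$ by Fatou's lemma, and to $t>1$ by convolution. Write $B_\varrho(t,x)=\{|s-t|<\varrho^2,\ |z-x|<\varrho\}$. Using the bound at the times $t+h/\kappa$ and $t+2\varrho^2$, respectively, we get
\begin{equation}\label{eq:mu}
I(\mu')\le C\mu'(\cZ)\ \text{ for all }\mu'\le\mu,\qquad \mu(B_\varrho(t,x))\le C\varrho^n .
\end{equation}
Separating $|s-t|\ge h$ from $|s-t|<h$, and summing over spatial annuli in the second case, gives $U\le C(U_++U_-+U_0)$, where
\[
U_\pm(t,x)=\int_{\pm(s-t)>0}g(2|s-t|,z-x)\,Q(ds\,dz),\qquad U_0(t,x)=\sup_{\varrho>0}\varrho^{-n}Q(B_\varrho(t,x)).
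\]
The Vitali covering lemma and \eqref{eq:mu} give $\mu(U_0>M)\le C/M$.

Let $B$ be a compact subset of the open set $\{U_+>M\}\cap\cZ$. Let $f$ be a mollification of $\mu|_B$ supported in that open set. Denote by $\mathbf W$ the $\sigma$-finite law of $X_t=x+\sqrt2W_t$, with $x$ distributed by Lebesgue measure. For $J=\int_0^1f(t,X_t)\,dt$ we have
\[
\mathbf W[J]=\mu(B),\qquad \mathbf W[J^2]\le C\,I(\mu|_B)\le C\mu(B).
\]
Under $\mathbf W$, the process $U_+(t,X_t)$ is a nonnegative supermartingale with initial integral $m$. If $J>0$, it exceeds $M$ at a rational time, so $\mathbf W(J>0)\le1/M$. The Cauchy--Schwarz inequality gives $\mu(B)\le C/M$, and hence $\mu(U_+>M)\le C/M$. The same holds for $U_-$, since $\mathbf W$ is invariant under time reversal.
\end{proof}

In the other direction, we bound the energy for localized data.

\begin{lemma}\label{lem:block}
Let $0<m<1$. Let $\rho_0$ and $Q$ be carried by compact sets $E\subset\Rn$ and $B\subset(0,1]\times\Rn$, and let $r_-$ and $r_+$ be the minimum and maximum of $r(0,x,s,z)$ on $E\times B$. Then
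\[
\cE^\star\le1+\log\big(e^{\bar V}+C_G\,r_+r_-^{-2}\,I(Q/m)\big).
\]
\end{lemma}

\begin{proof}
Let $|\nu|$ be the mass of $\nu$. On $B$ we have $r_-|\nu|\le\hat\varphi\le r_+|\nu|$. Therefore $\lambda\le Q/(r_-|\nu|)$, and on $E$
\[
\varphi(0,\cdot)\ge\max\{e^{-\bar V},\ mr_-/(r_+|\nu|)\}.
\]
It follows that $Y_t\le e^{\bar V}+r_+r_-^{-2}\,G(Q/m)(t,X_t)$. For absolutely continuous $Q$, the claim follows from \eqref{eq:upper}, Jensen's inequality and \eqref{eq:CG}.

In general, mollify $Q$ with kernels of shrinking support that move mass backward in time, so that it stays in $\cZ$. This does not increase $I$, and the corresponding values of $r_\pm$ converge. Apply Lemma~\ref{lem:lsc}.
\end{proof}

\begin{theorem}\label{thm:3}
Let $m<1$.
\begin{itemize}
\item[i)] Every strategy that satisfies \eqref{eq:constraints} has $\int_0^T|\beta|^2dt=\infty$ a.s.\ on the event $\{T<1,\ U(T,X_T)=\infty\}$. The bridge has $\int_0^{T\wedge1}|u|^2dt<\infty$ a.s.\ off this event.
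\end{itemize}
Assume further the logarithmic moment condition
\begin{equation}\label{eq:log}
\int\log(1+|x|)\,\rho_0(dx)+\int\log(1/s)\,Q(ds\,dz)<\infty .
\end{equation}
\begin{itemize}
\item[ii)] $\cE^\star<\infty$, or equivalently $\cE_{\min}<\infty$, if and only if $\cT<\infty$ and $\int\log(1+U)\,dQ<\infty$.
\item[iii)] Problem~\ref{prob:1} is feasible if and only if $\D(\rho_0\|R_0)<\infty$, $\cT<\infty$, and $Q$ has a density $q$ with $\int\log(1+q/V)\,dQ<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
{\em Necessity in i) and ii).} For $0<t<1$ put
\begin{equation}\label{eq:tests}
F_t=t^{n/2}\big(1+U(t,X_t)\big)^{1/2},\qquad \tilde F_t=t\exp\big(\gamma|X_t-X_0|^2/t\big),
\end{equation}
and let both equal $1$ at $t=0$ and $t=1$. By Lemma~\ref{lem:hit}, $\E^0F_\tau\le C$. For small $\gamma>0$, the exponential martingale inequality gives
\[
\E^0\sup_t\tilde F_t\le\sum_{j\ge0}2^{-j}\,\E^0\exp\Big(2^{j+1}\gamma\sup_{t\le2^{-j}}|X_t-X_0|^2\Big)\le C .
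\]
Lemma~\ref{lem:gir} applied to $F$ gives the first claim of i). Applied to $F$ and $\tilde F$, together with \eqref{eq:log}, it gives the necessity in ii).

{\em The second claim of i).} Fix $x$ with $\varphi(0,x)<\infty$, and a compact set $B\subset\cZ\cap\{U\le M\}$ with $Q(B)>0$. Then $I(Q|_B)\le M$. By Lemma~\ref{lem:block}, the auxiliary bridge for the data $(\delta_x,Q|_B)$ has finite mean energy.

Let $u$ still denote the feedback for the original data. Consider the functional that equals $\infty$ if $\int_0^t|u(s,X_s)|^2ds=\infty$, and $1$ otherwise. By Lemma~\ref{lem:clock}, it equals $1$ along the uncontrolled process from $x$. By Lemma~\ref{lem:gir}, it is finite at $T\wedge1$ under the auxiliary bridge. So $\int_0^T|u|^2dt<\infty$ holds $\bR_x^\xi$-a.s.\ for $Q$-a.e.\ $\xi\in B$. Countably many such sets $B$ cover $Q$-almost all of $\{U<\infty\}$, and $\lambda$ is equivalent to $Q$. This proves the claim for killed paths. Surviving paths do not explode, by \eqref{eq:T}.

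{\em Sufficiency in ii).} Take an admissible $\pi$ with $\int c\,d\pi<\infty$, and fix $\eta\in(0,1]$. Give $(x,s,z)$ a label $\iota=(j,k,l,i)\in\mathbb Z^{2n+2}$ as follows:
\begin{itemize}
\item $(1+\eta)^{-j}\le s<(1+\eta)^{1-j}$;
\item $k$ and $l$ index the cubes that contain $x$ and $z$ in the grid of side $\eta(1+\eta)^{-j/2}$;
\item $i=\lfloor\log(1+U(s,z))\rfloor$.
\end{itemize}
Let $w_\iota$ be the $\pi$-mass of the label $\iota$, and discard labels of mass zero. Let $\rho_\iota$ and $Q_\iota$ be the normalized marginals of this part of $\pi$. Let $c_\iota$ and $\bar c_\iota$ be the minimum and maximum of $c$ on the closed cell $(j,k,l)$. Then
\begin{equation}\label{eq:cells}
\bar c_\iota\le c_\iota+C\eta(1+c_\iota),\qquad \sum_\iota w_\iota c_\iota\le\int c\,d\pi,\qquad I(Q_\iota)\le e^{i+1}/w_\iota .
\end{equation}
Here $C$ depends only on $n$, and the last bound uses $w_\iota Q_\iota\le Q$.

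The hypotheses give $\sum_\iota w_\iota(i+j+|k-l|^2+\log(1+|k|))<\infty$. Thus $\sum_\iota w_\iota\log(1+|\iota|)<\infty$. Comparing with the summable weights $(1+|\iota|)^{-2n-3}$, we get
\begin{equation}\label{eq:entropy}
\sum_\iota w_\iota\log(1/w_\iota)<\infty .
\end{equation}

For $\delta\in(0,1)$ consider the following strategy. With probability $w_\iota$, run the bridge for $(\rho_\iota,(1-\delta)Q_\iota)$. With the remaining probability $1-m$, start from the unused part of $\rho_0$, and neither control nor kill. This realizes the data $(\rho_0,(1-\delta)Q)$. Apply Lemma~\ref{lem:block} to each part and Theorem~\ref{thm:2} to the mixture, and then let $\delta\to0$ by Lemma~\ref{lem:lsc}. The result is
\begin{equation}\label{eq:sum}
\cE^\star\le2+\omega_V+\sum_\iota w_\iota\log\Big(e^{\bar V}+C_G\,\frac{r_+^\iota}{(r_-^\iota)^2}\,\frac{e^{i+1}}{w_\iota}\Big),
\end{equation}
where $r^\iota_\pm$ are the extreme values of $r(0,x,s,z)$ on the cell. By \eqref{eq:gauss} and \eqref{eq:cells}, both $1/r_-^\iota$ and $r_+^\iota/(r_-^\iota)^2$ are at most $e^{C(1+c_\iota)}$. So the sum is finite.

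{\em Statement iii).} Let $\bP$ satisfy \eqref{eq:constraints} with finite entropy. Then $\D(\rho_0\|R_0)<\infty$, and $Q$ has a density $q$. On $\{T<1\}$, the variables $\exp(\gamma|X_T-X_0|^2/T)$ and $T^{n/2}(1+q/V)(T,X_T)$ are $\bR$-integrable for small $\gamma$, by \eqref{eq:gauss}. The entropy inequality and \eqref{eq:log} give the other two conditions.

Conversely, use the labels above without the index $i$, so that \eqref{eq:entropy} still holds. Let $\bP$ be the mixture of the laws $\bR_x^\xi$ with weight
\[
\sum_\iota w_\iota\,\rho_\iota\otimes Q_\iota+\Big(\rho_0-\sum_\iota w_\iota\rho_\iota\Big)\otimes\delta_\partial .
\]
It satisfies \eqref{eq:constraints}, and $Q_\iota$ has a density at most $q/w_\iota$. By the chain rule and the convexity of entropy,
\[
\D(\bP\|\bR)\le\D(\rho_0\|R_0)+\bar V+\sum_\iota w_\iota\int\log\frac{1+q/V}{w_\iota\,r_-^\iota}\,dQ_\iota<\infty .\qedhere
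\]
\end{proof}

The estimate \eqref{eq:sum} is accurate enough to give the noiseless limit.

\begin{corollary}\label{cor:zero}
Let $b=0$ and $\sigma=\sqrt\varepsilon\,\mathrm{Id}$, with $V$ fixed. Assume $m<1$, \eqref{eq:log}, $\cT<\infty$ and $\int\log(1+U)\,dQ<\infty$. Then, as $\varepsilon\to0$,
\[
\frac12\E^\star\int_0^{T\wedge1}|\sigma u|^2dt=\varepsilon\cE^\star\longrightarrow\cT .
\]
The laws $\pi_\varepsilon$ of $(X_0,T,X_T)$ on $\{T<1\}$ are tight, and each of their limit points attains $\cT$.
\end{corollary}

\begin{proof}
In this proof the constants do not depend on $\varepsilon\le1$. We have $e^{-\bar V}\le r(t,x,s,z)/g(\varepsilon(s-t),z-x)\le1$. So we may take $C_G=e/\varepsilon$, and $r_+^\iota/(r_-^\iota)^2\le Ce^{(2\bar c_\iota-c_\iota)/\varepsilon}$. By \eqref{eq:cells}--\eqref{eq:sum},
\[
\limsup_{\varepsilon\to0}\varepsilon\cE^\star\le\int c\,d\pi+C\eta\Big(1+\int c\,d\pi\Big).
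\]
Letting $\eta\to0$ and optimizing over $\pi$ bounds the upper limit by $\cT$.

Next, $X_T-X_0=\int_0^T\sigma u\,dt+\sqrt\varepsilon\,W_T$. The bound on $\sup_t\tilde F_t$, applied to a standard Wiener process, and \eqref{eq:log} show that $\E^\star[|W_T|^2/T;T<1]$ is bounded in $\varepsilon$. Hence
\[
\cT^{1/2}\le\Big(\int c\,d\pi_\varepsilon\Big)^{1/2}\le(\varepsilon\cE^\star)^{1/2}+O(\sqrt\varepsilon).
\]
So $\varepsilon\cE^\star$ and $\int c\,d\pi_\varepsilon$ both tend to $\cT$. The marginal constraints give tightness and pass to limits. Since $c$ is continuous and nonnegative, the limit points are optimal.
\end{proof}

\section{Examples}\label{sec:examples}

{\em Walls and thinner targets.} Let $\rho_0$ have compact support. Let $Q$, of mass $m\in(0,1)$, be uniform on the product of $(\frac12,1)$ and a cube of codimension $d\ge1$ in $\Rn$. Problem~\ref{prob:1} is infeasible, but Theorem~\ref{thm:1} applies. Also $\cT<\infty$, and at $Q$-almost every point $U$ is finite exactly when $\int_0^1s^{-d/2}ds$ is. For a wall ($d=1$), $U$ is bounded and the bridge has finite mean energy. For $d\ge2$ the feedback still delivers $Q$, but every strategy spends infinite energy on almost every killed particle.

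{\em Sharpness in Theorem~\ref{thm:2}.} Take $n=1$, $b=0$, $\sigma=1$, a constant $V$, and
\[
\rho_0=\delta_\ell,\qquad Q=2m\,\mathbf 1_{(1/2,1)}(t)\,dt\otimes\delta_0,\qquad \ell\ge1 .
\]
The uncontrolled hitting time $\tau$ of $0$ has the density $h(t)=\ell g(t,\ell)/t$. Let $\vartheta$ be the probability of $\{\tau\ge1\}$. Weight the uncontrolled law by $2m/h(\tau)$ on $\{\frac12<\tau<1\}$, by $(1-m)/\vartheta$ on $\{\tau\ge1\}$, and by $0$ otherwise. Kill at $\tau$ if $\tau<1$. The resulting process meets the constraints. A law of finite entropy relative to Wiener measure has an adapted drift whose mean energy equals that entropy \cite{Follmer85}. Therefore
\[
\cE_{\min}\le2m\int_{1/2}^1\log\frac{2m}{h(t)}\,dt+(1-m)\log\frac{1-m}{\vartheta}.
\]

In particular $\cE^\star<\infty$, by the upper bound in Theorem~\ref{thm:2}. Take expectations in \eqref{eq:clock} at $T\wedge1$. Since $A_{T\wedge1}\ge\ee\wedge A_1$, and \eqref{eq:m} holds for every $Q$, we get $\cE^\star\ge\E^\star\log Y_{T\wedge1}+m$. Solving \eqref{eq:system} gives $Y_1=1-m$ and, on $\{T=t\}$,
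\begin{align*}
Y_t&=1-m+2m\int_t^1\frac{g(s-t,0)}{g(s,\ell)}\,ds\\
&\ge\frac{2m}{h(t)}\int_0^{1-t}\frac\ell t\,\frac{e^{-\ell^2v/2t^2}}{\sqrt{2\pi v}}\,dv\ \ge\ \frac{2m}{h(t)}\,\Phi(\ell\sqrt{1-t}),
\end{align*}
where $\Phi(y)=\int_{-y}^yg(1,x)\,dx$. Here we used $g(t,\ell)/g(s,\ell)\ge e^{-\ell^2(s-t)/2t^2}$. Subtracting the two estimates,
\[
\cE^\star-\cE_{\min}\ge m+2m\int_{1/2}^1\log\Phi(\ell\sqrt{1-t})\,dt+(1-m)\log\vartheta .
\]
As $\ell\to\infty$, $\vartheta\to1$ and the integral tends to $0$ by dominated convergence. Since $\omega_V=0$, the difference tends to $m$.

\section{Conclusions}

The description of the bridge by a Schr\"odinger system and a state feedback requires of the data only that some mass survive. When the killed marginal is singular, a clock replaces the killing rate, and the bridge stays within an additive constant of the least control energy. Under logarithmic moments, a transport cost and a heat potential decide whether that energy is finite. We have not addressed the convergence of the Fortet--Sinkhorn iteration for singular data, or the noiseless limit for priors other than Brownian motion.

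\end{document}
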